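# Multirate Quadratic Proxy for Flip-Free Geometric Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce the Multirate Quadratic Proxy (MQP), a first-order algorithm for the isometric distortion (symmetric Dirichlet) energy and related flip-preventing energies. It applies to triangle and tetrahedral meshes with any set of vertex coordinates held fixed.

Suppose that the mesh has $m$ well-shaped elements of comparable size, and that a flip-free map of mean energy $\bar E_0$ is given. After an expected $O(\bar E_0\,\varepsilon^{-2}\,m\log^4 m)$ arithmetic operations, MQP returns a flip-free map of no larger energy and of residual at most $\varepsilon$. The residual measures first-order stationarity: it is the $L^1$ distance of the stress from equilibrium, divided by the energy. We assume no convexity, no proximity to a minimizer and no bound on the worst distortion.

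The Laplacian preconditioner of the Accelerated Quadratic Proxy cannot provide this guarantee. On a family of well-shaped planar problems with $\bar E_0\le3$, its preconditioned condition number is of order $m^{2/3}$. On these problems, any method that linearly combines Laplacian-preconditioned gradients needs $\Omega(m^{1/3})$ of them to reach residual $1/10$ at no more than the initial energy.

**Keywords:** geometric optimization, distortion, complexity, acceleration, preconditioning, simplicial meshes

## 1 Introduction

Deformations and parameterizations of meshes are commonly computed by minimizing a distortion energy that becomes infinite when an element collapses. Kovalsky et al. [2016] sought a first-order method whose efficiency on these energies survives mesh refinement. Their Accelerated Quadratic Proxy (AQP) combines momentum with a fixed Laplacian preconditioner, and its observed iteration counts are almost constant. Its analysis is local and is expressed through a preconditioned condition number $\kappa(Q)$. They left open the problem of bounding that number.

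This paper addresses the question behind that problem: is there a first-order method for flip-preventing energies whose total work is provably almost proportional to the size of the mesh?

The difficulty is that the energy controls distortion only on average. On a mesh of $m$ equal elements, a map of bounded mean isometric distortion can compress an element by a factor of order $\sqrt m$. That element is then about $m^2$ times stiffer than an undistorted one. Descent does not prevent such elements from forming, and positional constraints can force them. An analysis based on the worst element therefore loses a power of $m$.

We use three observations. First, measure a displacement by its Lipschitz constant on the *deformed* mesh. In this norm the energy is uniformly smooth relative to its value, however close the map is to a flip. The number of steepest descent steps is then independent of the mesh, but each step is a large linear program.

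Second, this program can be preconditioned by a sparse family of functions built from shortest paths in the deformed mesh. The constraints of an element then have size proportional to that element's aspect ratio, up to a logarithm.

Third, the preconditioned program can be solved to the required accuracy by an accelerated method in which each constraint is updated at a rate proportional to its own size. The work is then governed by the *sum* of the aspect ratios, and the energy bounds this sum.

Together these give an expected cost of $O(\bar E_0\varepsilon^{-2}m\log^4m)$ for reaching residual $\varepsilon$, from a flip-free map of mean energy $\bar E_0$ on a well-shaped mesh with elements of comparable size (Theorem 1). To our knowledge this is the first nearly linear bound for these energies that makes no assumption on the iterates or the solution. Under the same hypotheses $\kappa(Q)$ is unbounded, and AQP can need $\Omega(m^{1/3})$ iterations to meet the same guarantee (Theorem 2). The results are theoretical, and they concern approximate stationarity rather than global minimality.

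## 2 Approach

Fix $d\in\{2,3\}$ and a connected mesh with $n$ vertices and $m\ge2$ oriented $d$-simplices $t_j$. Each simplex has a Euclidean rest shape of volume $|t_j|>0$, so surfaces in space are included. Put $|\Omega|=\sum_j|t_j|$. For vertex positions $\mathbf x\in\mathbb R^{dn}$, let $T_j(\mathbf x)$ be the differential on $t_j$. The map is *flip-free* if every $\det T_j(\mathbf x)$ is positive. On such maps we consider

$$f(\mathbf x)=\sum_jE(T_j(\mathbf x))\,|t_j|. \tag{1}$$

For each coordinate $k$, a set $P_k$ of vertices has its $k$-th coordinate prescribed. A displacement is *admissible* if it vanishes in the prescribed coordinates. Since $f$ is invariant under translations, we may assume that each $P_k$ is nonempty.

**Energies.** Write $\|\cdot\|$ for the operator norm and $\sigma_1\ge\dots\ge\sigma_d$ for singular values. We assume that $E$ is differentiable on $\{\det T>0\}$, and set

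$$\mathcal R(T,G)=E((I+G)T)-E(T)-\langle\nabla E(T),GT\rangle .$$

We require, for some constant $\Lambda\ge1$,

$$\mathcal R(T,G)\le\Lambda\,E(T)\,\|G\|^2\quad\text{whenever }\|G\|\le\tfrac12, \tag{2}$$

$$E(T)\ge\sigma_1(T)/\sigma_d(T). \tag{3}$$

The main example is $E_{\rm ISO}(T)=\frac12(\|T\|_F^2+\|T^{-1}\|_F^2)$, for which $\Lambda=8$. Appendix A verifies this and gives other examples.

**Mesh quality.** The *aspect ratio* of a simplex is its diameter divided by its smallest altitude. Let $\rho_j$ be the aspect ratio of $t_j$ at rest and $\alpha_j(\mathbf x)$ that of its image. The number

$$\gamma=\max_j\ \rho_j\,\frac{|\Omega|}{m\,|t_j|}$$

is bounded when the rest elements are well shaped and of comparable size. The mean energy of the initial map is $\bar E_0=f(\mathbf x_0)/|\Omega|$.

**Residual.** Regard a displacement $\mathbf v$ as a piecewise linear vector field on the deformed mesh. Its differential on element $j$ is $G_j(\mathbf v)=T_j(\mathbf v)T_j(\mathbf x)^{-1}$, so that

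$$T_j(\mathbf x+\mathbf v)=(I+G_j(\mathbf v))\,T_j(\mathbf x).$$

Define $\|\mathbf v\|_{\mathbf x}=\max_j\|G_j(\mathbf v)\|$ and

$$\operatorname{res}(\mathbf x)=\frac1{f(\mathbf x)}\max\{-\nabla f(\mathbf x)\cdot\mathbf v:\ \mathbf v\text{ admissible},\ \|\mathbf v\|_{\mathbf x}\le1\}. \tag{4}$$

The residual is dimensionless and vanishes exactly at constrained critical points. It tests displacements of every wavelength. Appendix B identifies it with the relative $L^1$ distance of the stress from equilibrium.

**Algorithm.** Each iteration of MQP builds a frame of displacements, approximately solves a linear program in that frame, and then either moves or stops.

> **Algorithm 1: Multirate Quadratic Proxy (MQP)**
>
> **Data:** a flip-free $\mathbf x=\mathbf x_0$ satisfying the constraints; a tolerance $0<\varepsilon\le1$.
>
> Set $\eta=\varepsilon/(4d\Lambda)$ and repeat:
>
> 1. *Frame.* For each coordinate $k$, build the functions of Lemma 1 from the current edge lengths and the set $P_k$. Let $\xi\mapsto\mathbf v(\xi)$ be the resulting linear map from coefficients to admissible displacements.
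> 2. *Proxy minimization.* Define $c$ by $c\cdot\xi=\nabla f(\mathbf x)\cdot\mathbf v(\xi)/(\varepsilon f(\mathbf x))$. Compute $\xi$ by Lemma 4, with objective $c$, accuracy $\delta=\frac12$, and constraints $\pm G_j(\mathbf v(\xi))_{kl}\le1$ for all $j,k,l$.
> 3. *Step.* Let $\mu=\max\{1,\max_{j,k,l}|G_j(\mathbf v(\xi))_{kl}|\}$. If $c\cdot\xi>-\mu/2$, return $\mathbf x$. Otherwise replace $\mathbf x$ by $\mathbf x+\eta\,\mathbf v(\xi)/(d\mu)$.

**Frame.** Every admissible displacement with $\|\mathbf v\|_{\mathbf x}\le1$ has a representation with coefficients in $[-1,1]$. Each vertex is moved by only $O(\log m)$ coefficients.

**Proxy minimization.** The constraints are grouped by size. Each group is represented by a diagonal quadratic, which it refreshes at its own rate. The sum of these quadratics is minimized coordinatewise, so no linear system is solved.

**Step.** The normalization by $d\mu$ excludes flips without a line search. When the algorithm stops, its test certifies that $\operatorname{res}(\mathbf x)\le\varepsilon$.

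## 3 Related work

**Optimization.** Algorithm 1 draws on several lines of work.

*Steepest descent.* The Lipschitz norm has been used for descent in shape optimization [Deckelnick et al. 2022]. In elasticity, variations in the deformed configuration and bounds on the stress by the energy density are established tools [Ball 2002]. Once (2) is available, counting outer steps is a standard argument. Our contribution is to bound their cost.

*Preconditioning.* Sherman [2017a] introduced preconditioners for the transshipment problem, whose dual optimizes over Lipschitz functions on a graph. Constructions of polylogarithmic quality appear in [Li 2020; Rozhoň et al. 2022; Fox 2024]. Lemma 1 belongs to this family and is closest to Fox's, which imitates the random tree embedding of [Fakcharoenphol et al. 2004]. We need sparsity at every vertex, and give a direct construction from the least-element lists of [Cohen 1997]. Boman et al. [2008] precondition linear finite element systems by graphs, with a loss determined by the worst element.

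*Acceleration.* Sherman [2017b] accelerated first-order methods for linear programs over a cube; see also [Jambulapati and Tian 2023]. Up to logarithms, the cost at fixed accuracy is the number of nonzeros times the *largest* row $\ell_1$ norm. Grunau et al. [2025] use such solvers for transshipment. Lemma 3 takes its regularizer from [Jambulapati et al. 2019], a variant of Sherman's, and uses a lagged correction in the manner of [Malitsky and Tam 2020].

*Multiple rates.* Treating stiff terms more often underlies asynchronous integrators [Lew et al. 2003] and sliding methods [Lan and Ouyang 2021]. Randomized coordinate methods for programs over a cube are studied in [Sidford and Tian 2018; Diakonikolas 2024]. Lemma 4 is deterministic and charges each row for its own norm.

**Geometric optimization.** Smith and Schaefer [2015] combined the isometric distortion energy with a flip-avoiding line search. AQP was followed by reweighted proxies [Rabinovich et al. 2017], isometry-aware preconditioning [Claici et al. 2017], composite majorization [Shtengel et al. 2017], blended quasi-Newton updates [Zhu et al. 2018] and Anderson acceleration [Peng et al. 2018]. We know of no nearly linear work bound for these methods.

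*Convergence guarantees.* Stein et al. [2022] prove convergence of a splitting scheme under conditions on its iterates, including a bound on the gradient of the energy density. Park et al. [2021] obtain mesh-independent rates for preconditioned accelerated descent on strongly convex, locally Lipschitz smooth objectives. Our setting provides neither strong convexity nor a mesh-independent bound on that gradient.

## 4 Algorithm analysis

We count operations on real numbers, including square roots, exponentials, logarithms, random draws and evaluations of $E$ and $\nabla E$. Implied constants depend only on $d$. The proofs are in Appendix C.

### 4.1 The frame

Call a function on the vertices *1-Lipschitz* if its difference across each edge is at most the current length of that edge.

**Lemma 1.** *Let $P$ be a nonempty set of vertices and let $s=2\log_2n+2$. In expected time $O(m\log^2m)$ one can construct functions $\varphi_i$ on the vertices, vanishing on $P$, with the following properties.*

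1. *Every 1-Lipschitz function vanishing on $P$ equals $\sum_i\xi_i\varphi_i$ for some coefficients $|\xi_i|\le1$.*
2. *Every edge $aa'$ of length $\ell$ satisfies $\sum_i|\varphi_i(a)-\varphi_i(a')|\le26s\ell$.*
3. *At each vertex, at most $2s$ of the functions are nonzero.*

On a nearly flat element, small slopes along edges do not imply a small gradient. The next lemma quantifies this loss and bounds its total.

**Lemma 2.** *Each linear form $\xi\mapsto G_j(\mathbf v(\xi))_{kl}$ has at most $2s(d+1)$ nonzero coefficients and $\ell_1$ norm at most $26sd\,\alpha_j(\mathbf x)$. Under (3),*

$$\sum_j\alpha_j(\mathbf x)\le\gamma\,m\,f(\mathbf x)/|\Omega|. \tag{5}$$

At bounded $\gamma$ and mean energy, (5) gives $\sum_j\alpha_j=O(m)$. For $m\max_j\alpha_j$ and for $\sum_j\alpha_j^2$ it gives only $O(m^2)$. We therefore need a solver that charges each row separately, and charges only the first power of its norm.

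### 4.2 Quadratic proxy

Consider $M$ inequalities $A\xi\le b$ on the cube $\mathcal C=[-1,1]^N$, with rows satisfying $\|A_i\|_1\le1$. Let $B$ be the entrywise absolute value of $A$. Below, products and squares of vectors are entrywise.

Let $\xi_0=0$ and let $\xi_1,\xi_2,\ldots$ be *any* points of $\mathcal C$. Define

$$g_t=\sum_{r=1}^t(A\xi_r-b)-B\xi_t^2,\qquad y_t=\frac{\exp(g_t/36)}{\|\exp(g_t/36)\|_1},\qquad w_t=B^Ty_t,$$

$$e_0=0,\qquad e_t=A^T(y_t-y_{t-1})+2(w_t-w_{t-1})\xi_t .$$

The proxy for round $t\ge1$ is

$$h_t(\xi)=\langle A^Ty_{t-1}+e_{t-1},\,\xi\rangle+\langle w_{t-1},(\xi-\xi_{t-1})^2\rangle . \tag{6}$$

It is a convex diagonal quadratic, and it is known before $\xi_t$ is chosen.

**Lemma 3.** *For every $R\ge1$ and every $u\in\mathcal C$ with $Au\le b$,*

$$\max_i\sum_{t=1}^R(A_i\xi_t-b_i)\le\sum_{t=1}^R\langle\nabla h_t(\xi_t),\xi_t-u\rangle+36\ln M+17 .$$

The lemma does not require $\xi_t$ to minimize $h_t$. Moreover, $\langle\nabla h_t(\xi),\xi-u\rangle$ is convex in $\xi$. We may therefore let $\xi_t$ be the average of a trajectory along which other proxies change many times.

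### 4.3 Multiple rates

We now drop the bound on the row norms. Write $\operatorname{nnz}$ for the number of nonzero entries and $z_+=\max\{z,0\}$.

**Lemma 4.** *Let $A$ have $N$ columns, $Z\ge2$ nonzero entries and no zero row. Given $b$, $c$ and $\delta>0$, one can deterministically compute $\bar\xi\in\mathcal C$ such that*

$$c\cdot\bar\xi+\max_i(A_i\bar\xi-b_i)_+\le c\cdot u+\delta \tag{7}$$

*for all $u\in\mathcal C$ with $Au\le b$. The number of operations is*

$$O\Big(N+Z+\frac{\log^2Z}{\delta}\sum_i\operatorname{nnz}(A_i)\,\|A_i\|_1\Big).$$

In Algorithm 1, zero rows are discarded. If none remain, there is no nonzero admissible displacement and we return $\mathbf x$. Combining the lemmas gives the main result.

**Theorem 1.** *Let $E$ satisfy (2) and (3), let $\mathbf x_0$ be flip-free and satisfy the coordinate constraints, and let $0<\varepsilon\le1$. Algorithm 1 moves along a path of flip-free maps satisfying the constraints, and returns a map $\mathbf x$ with*

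$$f(\mathbf x)\le f(\mathbf x_0),\qquad\operatorname{res}(\mathbf x)\le\varepsilon .$$

*Its cost is bounded as follows.*

1. *It takes at most $16d^2\Lambda\varepsilon^{-2}\ln\bar E_0$ steps, on any mesh.*
2. *An iteration at a map $\mathbf x$ costs $O(\log^4m\sum_j\alpha_j(\mathbf x))$ operations in expectation.*
3. *The expected total number of operations is*
$$O\big(\Lambda\,\gamma\,\bar E_0\,\varepsilon^{-2}\,m\log^4m\big).$$
4. *Every iterate satisfies $\alpha_j(\mathbf x)\le\bar E_0^{\,12d/\varepsilon}\alpha_j(\mathbf x_0)$ for all $j$.*

The guarantee on the output holds for every outcome of the random choices. Parts 1, 2 and 4 also cover strongly graded meshes, where $\gamma$ is large. There the work is still $O(m\log^4m)$ for fixed $\varepsilon$, $\Lambda$ and $\bar E_0$, provided the initial image has bounded average aspect ratio. The constant is then exponential in $1/\varepsilon$.

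## 5 Comparison with Laplacian preconditioning

Let $H$ be the Hessian of the Dirichlet energy $\frac12\sum_j\|T_j\|_F^2|t_j|$ in the free coordinates. In these coordinates, AQP searches along $\mathbf p(\mathbf z)=-H^{-1}\nabla f(\mathbf z)$. Its local rate is governed by the ratio $\kappa(Q)$ of the extreme eigenvalues of $Q=H^{-1}\nabla^2f$ at the minimizer.

A *Laplacian span method* is one whose gradient evaluation points and output form a sequence with $\mathbf z_0=\mathbf x_0$ and

$$\mathbf z_l\in\mathbf x_0+\operatorname{span}\{\mathbf p(\mathbf z_0),\dots,\mathbf p(\mathbf z_{l-1})\}.$$

The coefficients are arbitrary. The class includes AQP with any momentum and line search, Laplacian-preconditioned nonlinear conjugate gradients, and L-BFGS initialized with a multiple of $H$.

**Theorem 2.** *For each integer $k\ge1$ there is a planar instance of (1) with $E=E_{\rm ISO}$, coordinate constraints, $m=120k^3+3k$ triangles, $\gamma=2$ and $\bar E_0\le3$, with the following properties.*

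1. *The minimizer is unique, and $\kappa(Q)=20k^2$.*
2. *For every Laplacian span method and every $l\le k$, either $f(\mathbf z_l)>f(\mathbf x_0)$ or $\operatorname{res}(\mathbf z_l)>\frac1{10}$.*

Here $k>m^{1/3}/5$. To match the output guarantee of Theorem 1 with $\varepsilon=\frac1{10}$, AQP thus spends $\Omega(m^{4/3})$ operations, while MQP spends an expected $O(m\log^4m)$.

The proof uses the classical polynomial method for Krylov lower bounds [Nemirovsky and Yudin 1983]. The cube root parallels the trace-based upper bound for conjugate gradients in [Spielman and Woo 2009]. The instances are not refinements of a single problem, so they do not contradict the experiments of Kovalsky et al. [2016]. They are also separable, and hence easy for a preconditioner that adapts to the current Hessian.

## 6 Applications

### 6.1 Deformation

Fix a mesh and a flip-free piecewise linear map. Refine the mesh uniformly while preserving element quality, and hold any coordinates at the values given by that map. Then $\bar E_0$ is unchanged and $\gamma$ stays bounded. For $E_{\rm ISO}$, Theorem 1 gives $O(\varepsilon^{-2})$ steps and an expected $O(\varepsilon^{-2}m\log^4m)$ operations at every resolution, in two and three dimensions. This remains true if the distortion of the minimizers blows up near a handle or a corner.

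### 6.2 Parameterization

Theorem 1 applies to surfaces with free boundary, for both the isometric distortion and the MIPS energy. Kovalsky et al. [2016] also use $E_{\rm CONF}=\frac12(\sigma_1/\sigma_d)^2$, which is not differentiable at conformal matrices. Smoothing gives a guarantee that does not mention derivatives.

**Corollary 1.** *Let $\mathbf x_0$ be a flip-free map satisfying the coordinate constraints, with mean conformal energy $\bar E_0$, and let $0<\varepsilon\le\frac12$. In an expected $O(\gamma\bar E_0\varepsilon^{-4}m\log^4m)$ operations one can compute a flip-free $\mathbf x$ satisfying the constraints such that $f_{\rm CONF}(\mathbf x)\le(1+C\varepsilon^2)f_{\rm CONF}(\mathbf x_0)$ and*

$$f_{\rm CONF}(\mathbf x+\mathbf v)\ge(1-C\varepsilon^2)f_{\rm CONF}(\mathbf x)$$

*for all admissible $\mathbf v$ with $\|\mathbf v\|_{\mathbf x}\le\varepsilon$. Here $C$ is an absolute constant, and a $d\times d$ singular value decomposition counts as one operation.*

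## 7 Concluding remarks

On well-shaped meshes with elements of comparable size, and from a flip-free map of bounded mean energy, approximate stationarity in the sense of (4) can be reached in nearly linear expected time. Under these hypotheses a fixed Laplacian does not suffice. MQP succeeds because the extra work it spends on a distorted element is bounded by that element's share of the energy.

The result has several limitations. A small residual does not exclude a saddle point or bound the gap to the minimum. Flip-free maps need not be globally injective. The dependence on $1/\varepsilon$ is polynomial, and we have not studied rounding errors or practical performance.

The work bound is also linear in $\bar E_0$, although the number of steps is logarithmic in it. This matters for initializations such as Tutte's embedding, whose energy can be very large. Whether the work can be made polylogarithmic in $\bar E_0$ while staying nearly linear in $m$ remains open.

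## Appendix A Energies

For $\|G\|\le\frac12$, put $G'=(I+G)^{-1}-I$. Then $\|G'\|\le2\|G\|$ and $\|G'+G\|\le2\|G\|^2$.

**Isometric distortion.** Expanding the two squares gives

$$\mathcal R(T,G)=\tfrac12\|GT\|_F^2+\langle T^{-1},T^{-1}(G'+G)\rangle+\tfrac12\|T^{-1}G'\|_F^2 .$$

Hence

$$|\mathcal R(T,G)|\le\big(\tfrac12\|T\|_F^2+4\|T^{-1}\|_F^2\big)\|G\|^2\le8E_{\rm ISO}(T)\|G\|^2. \tag{8}$$

Condition (3) follows from $\sigma_1/\sigma_d\le\frac12(\sigma_1^2+\sigma_d^{-2})$.

**Other energies.** On $\|G\|\le\frac12$, the logarithms of $\|(I+G)T\|_F$, $\|T^{-1}(I+G)^{-1}\|_F$ and $\det((I+G)T)$ have first and second derivatives in $G$ that are bounded uniformly in $T$. For the first two, normalize $T$ or $T^{-1}$ to unit norm and use compactness. For the third, the derivatives do not depend on $T$.

Thus (2) holds for every product of real powers of $\|T\|_F$, $\|T^{-1}\|_F$ and $\det T$, and for positive combinations of such products. Examples that also satisfy (3) are the planar MIPS energy $\|T\|_F^2/\det T$ and the energies $\|T\|_F^p+\|T^{-1}\|_F^p$ with $p\ge2$.

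**Proof of Corollary 1.** Let $p=2\varepsilon^{-2}$, let $\Theta(X)$ be the squared Schatten $p$-norm of $X$, and set $\tilde E(T)=\Theta(T)\Theta(T^{-1})$. Then

$$2E_{\rm CONF}\le\tilde E\le2d^{4/p}E_{\rm CONF}, \tag{9}$$

so $\tilde E$ satisfies (3). For $p\ge2$, the inequality of [Ball et al. 1994] gives

$$\Theta(X+Y)+\Theta(X-Y)\le2\Theta(X)+2(p-1)\Theta(Y).$$

Since $\Theta$ is convex and differentiable, its first-order Taylor remainder in the direction $Y$ therefore lies in $[0,2p\,\Theta(Y)]$. Consequently,

$$U:=\frac{\Theta((I+G)T)}{\Theta(T)}=1+L_1(G)+r_1,\qquad U':=\frac{\Theta(T^{-1}(I+G'))}{\Theta(T^{-1})}=1+L_2(G')+r_2,$$

where the $L_i$ are linear, $|L_i(X)|\le2\|X\|$, and $0\le r_i\le8p\|G\|^2$. By the triangle inequality, $|U-1|$ and $|U'-1|$ are $O(\|G\|)$ with absolute constants. It follows that the remainder of $\tilde E$ satisfies

$$\mathcal R(T,G)/\tilde E(T)=UU'-1-L_1(G)+L_2(G)=r_1+r_2+O(\|G\|^2).$$

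Hence (2) holds with $\Lambda=O(p)$, and $\mathcal R\ge-C_0\tilde E\|G\|^2$ for an absolute constant $C_0$.

Apply Theorem 1 to $\tilde E$, with total energy $\tilde f$. The cost is as stated. The output satisfies $\tilde f(\mathbf x)\le\tilde f(\mathbf x_0)$, and $\tilde f(\mathbf x+\mathbf v)\ge(1-(1+C_0)\varepsilon^2)\tilde f(\mathbf x)$ for admissible $\mathbf v$ with $\|\mathbf v\|_{\mathbf x}\le\varepsilon$. Now use (9) and $d^{4/p}=1+O(\varepsilon^2)$. □

## Appendix B Relation to other stopping criteria

**Stress.** Let $S_j=\nabla E(T_j)T_j^T$ be the Kirchhoff stress, so that

$$\nabla f(\mathbf x)\cdot\mathbf v=\sum_j|t_j|\langle S_j,G_j(\mathbf v)\rangle.$$

Call a field of matrices $(S'_j)$ *equilibrated* if the corresponding sum vanishes for every admissible $\mathbf v$. The norm of a functional restricted to a subspace equals its distance from the annihilator of that subspace. Writing $\|\cdot\|_*$ for the sum of the singular values, we obtain

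$$\operatorname{res}(\mathbf x)\,f(\mathbf x)=\min_{S'\text{ equilibrated}}\ \sum_j|t_j|\,\|S_j-S'_j\|_* .$$

**Vertex forces.** Let $F_a$ be the gradient of $f$ in the free coordinates of vertex $a$. Let $\ell_a$ be the smallest altitude from $a$ among the deformed elements containing it. Moving each vertex by $\ell_a$ against $F_a$ gives a displacement with $\|\mathbf v\|_{\mathbf x}\le d+1$. Therefore

$$\sum_a\ell_a|F_a|\le(d+1)\operatorname{res}(\mathbf x)f(\mathbf x).$$

This is an $\ell_1$ counterpart of the scaled gradient test of [Zhu et al. 2018].

**Available decrease.** For $E_{\rm ISO}$ and admissible $\mathbf v$ with $\|\mathbf v\|_{\mathbf x}\le\frac12$, inequality (8) gives

$$f(\mathbf x+\mathbf v)\ge\big(1-\operatorname{res}(\mathbf x)\|\mathbf v\|_{\mathbf x}-8\|\mathbf v\|_{\mathbf x}^2\big)f(\mathbf x).$$

## Appendix C Proofs

**Proof of Lemma 1.** Identify the vertices of $P$ with a single root $o$, and use shortest-path distances in the resulting graph. Order the vertices with $o$ first and the rest uniformly at random. Let $\pi_r(a)$ be the first vertex, in this order, of the closed ball of radius $r$ about $a$. The step function $r\mapsto\pi_r(a)$ equals $a$ for small $r$ and $o$ for large $r$. Call its set of values the *list* of $a$.

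*The lists.* Sort the non-root vertices by distance from $a$, breaking ties in a fixed way. A non-root member of the list precedes, in the random order, all its predecessors in this sorted sequence. The number $X$ of such records is a sum of independent Bernoulli variables with means $1,\frac12,\frac13,\dots$. Hence $\mathbb E\,2^X\le\prod_{i<n}(1+1/i)=n$. By Markov's inequality, the list has more than $s$ members with probability at most $1/(2n)$. So with probability at least $\frac12$, all lists have at most $s$ members.

To compute the lists and their jump radii, follow [Cohen 1997]. Run Dijkstra's algorithm from each vertex $p$ in order, visiting only vertices that are strictly closer to $p$ than to every earlier vertex. This set contains a shortest path from $p$ to each of its members, and it consists exactly of the vertices whose lists contain $p$. Restart with a new order if a list exceeds $s$ members. In one attempt each vertex is scanned at most $s$ times, so the expected cost is $O(sm\log m)$.

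*The functions.* For $p\ne q$, let

$$I_{pq}(a)=\{r>0:\ \pi_r(a)=p,\ \pi_{2r}(a)=q\}.$$

This is an interval bounded away from $0$ and $\infty$. For each $a$, at most $2s$ of these intervals are nonempty. For each pair that occurs, define

$$\lambda_{pq}=3\inf\bigcup_aI_{pq}(a),\qquad\varphi_{pq}(a)=\frac{\lambda_{pq}}{\ln2}\int_{I_{pq}(a)}\frac{dr}r .$$

Sorting the pairs computes these functions in time $O(ns\log n)$. They vanish at $o$ and satisfy property 3. If $r\in I_{pq}(a)$, then $\operatorname{dist}(p,q)\le3r$. Hence $\operatorname{dist}(p,q)\le\lambda_{pq}\le3r$ for all such $r$.

*Property 1.* Let $v$ be 1-Lipschitz with $v(o)=0$. The step function $r\mapsto v(\pi_r(a))$ equals $v(a)$ near zero and vanishes for large $r$. Therefore

$$v(a)=\frac1{\ln2}\int_0^\infty\big(v(\pi_r(a))-v(\pi_{2r}(a))\big)\frac{dr}r=\sum_{p,q}\frac{v(p)-v(q)}{\lambda_{pq}}\,\varphi_{pq}(a).$$

All the coefficients lie in $[-1,1]$.

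*Property 2.* For $r\ge\ell$, the balls of radius $r$ about $a$ and $a'$ both lie between the balls of radii $r-\ell$ and $r+\ell$ about $a$. Thus $\pi_r(a)=\pi_r(a')$ unless $r<\ell$ or $r$ is within $\ell$ of one of the at most $s-1$ jumps of $\pi_\cdot(a)$. These exceptional radii have measure at most $2s\ell$.

The set of $r$ for which $r$ or $2r$ is exceptional thus has measure at most $3s\ell$. It contains every symmetric difference $I_{pq}(a)\,\triangle\,I_{pq}(a')$, and each $r$ lies in at most two of these. Since $\lambda_{pq}/r\le3$ on them,

$$\sum_{p,q}|\varphi_{pq}(a)-\varphi_{pq}(a')|\le\frac{3\cdot2\cdot3s\ell}{\ln2}\le26s\ell .\qquad\square$$

**Proof of Lemma 2.** Let the deformed element have vertices $a_0,\dots,a_d$ and barycentric coordinates $\beta_0,\dots,\beta_d$. Then

$$G_j(\mathbf v)_{kl}=\sum_{i=1}^d\big(v^k(a_i)-v^k(a_0)\big)\,\partial_l\beta_i ,$$

and $|\nabla\beta_i|$ is the reciprocal of the altitude from $a_i$. The first two claims follow from properties 3 and 2 of Lemma 1.

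A linear map multiplies diameters by at most $\sigma_1$ and the lengths $|\nabla\beta_i|$ by at most $1/\sigma_d$. It therefore multiplies aspect ratios by at most $\sigma_1/\sigma_d$. By (3),

$$\alpha_j(\mathbf x)\le\rho_jE(T_j)\le\gamma m\,E(T_j)|t_j|/|\Omega|.$$

Summing gives (5). □

**Proof of Lemma 3.** Define

$$\Psi_t=36\ln\|\exp(g_t/36)\|_1,\qquad V_t=\Psi_t+\langle2w_t\xi_t-e_t,\ \xi_t-u\rangle,$$

$$D_t=\langle w_{t-1},(\xi_t-\xi_{t-1})^2\rangle,\qquad\nu_t=\|\sqrt{y_t}-\sqrt{y_{t-1}}\|_2,$$

with $y_{-1}=y_0$, so that $\nu_0=0$. By (6),

$$\nabla h_t(\xi_t)=A^Ty_t+2(w_t\xi_t-w_{t-1}\xi_{t-1})-(e_t-e_{t-1}). \tag{10}$$

We pair each of the three terms with $\xi_t-u$.

For the first term, the definition of $y_t$ gives

$$\langle y_t,g_t-g_{t-1}\rangle=\Psi_t-\Psi_{t-1}+36\,\mathrm{KL}(y_t\|y_{t-1}),$$

and the Kullback–Leibler divergence is at least $\nu_t^2$. Since $Au\le b$,

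$$\langle A^Ty_t,\xi_t-u\rangle\ge\langle y_t,A\xi_t-b\rangle\ge\Psi_t-\Psi_{t-1}+36\nu_t^2+\langle w_t,\xi_t^2-\xi_{t-1}^2\rangle .$$

For the second term, we apply in each coordinate the identity

$$w(\xi^2-\xi'^2)+2(w\xi-w'\xi')\xi=2(w\xi^2-w'\xi'^2)+w'(\xi-\xi')^2+(w-w')(\xi^2-\xi'^2),$$

where primes denote round $t-1$. For the third, we write

$$\langle e_{t-1},\xi_t-u\rangle=\langle e_{t-1},\xi_{t-1}-u\rangle+\langle e_{t-1},\xi_t-\xi_{t-1}\rangle.$$

Together these give

$$\begin{aligned}\langle\nabla h_t(\xi_t),\xi_t-u\rangle\ge{}&V_t-V_{t-1}+36\nu_t^2+D_t\\&+\langle w_t-w_{t-1},\xi_t^2-\xi_{t-1}^2\rangle+\langle e_{t-1},\xi_t-\xi_{t-1}\rangle .\end{aligned} \tag{11}$$

It remains to bound the last two terms. Let $z=B|\xi_t-\xi_{t-1}|$. The rows of $B$ sum to at most one, so $0\le z\le2$ and, by Cauchy–Schwarz, $\langle y_{t-1},z^2\rangle\le D_t$. For nonnegative numbers $y,y'$,

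$$|y-y'|\le2\sqrt y\,|\sqrt y-\sqrt{y'}|+(\sqrt y-\sqrt{y'})^2 .$$

Apply this entrywise with $y=y_{t-1}$, first with $y'=y_t$ and then with $y'=y_{t-2}$. We obtain

$$|\langle w_t-w_{t-1},\xi_t^2-\xi_{t-1}^2\rangle|\le2\langle|y_t-y_{t-1}|,z\rangle\le4\nu_t\sqrt{D_t}+4\nu_t^2\le\tfrac12D_t+12\nu_t^2,$$

$$|\langle e_{t-1},\xi_t-\xi_{t-1}\rangle|\le3\langle|y_{t-1}-y_{t-2}|,z\rangle\le6\nu_{t-1}\sqrt{D_t}+6\nu_{t-1}^2\le\tfrac12D_t+24\nu_{t-1}^2 .$$

The right side of (11) is therefore at least $V_t-V_{t-1}+24(\nu_t^2-\nu_{t-1}^2)$. Its sum over $1\le t\le R$ is at least $V_R-V_0$.

Finally, $V_0=36\ln M$. We also have $\Psi_R\ge\max_i(g_R)_i$, $B\xi_R^2\le1$, $\|2w_R\xi_R\|_1\le2$ and $\|e_R\|_1\le6$. Hence

$$V_R\ge\max_i\sum_{t=1}^R(A_i\xi_t-b_i)-1-2(2+6),$$

which proves the lemma. □

**Proof of Lemma 4.** *Classes.* Let $L=\lceil\log_2Z\rceil+1$ and $K_\ell=2^{-\ell}\max_i\|A_i\|_1$ for $0\le\ell<L$. Assign row $i$ to the largest $\ell$ with $\|A_i\|_1\le K_\ell$, and ignore empty classes. Let $Z_\ell$ be the number of nonzeros in class $\ell$. In every class but the last, each row satisfies $K_\ell<2\|A_i\|_1$. In the last class, $K_{L-1}Z_{L-1}\le K_0$. Thus

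$$\sum_\ell K_\ell Z_\ell\le3\sum_i\operatorname{nnz}(A_i)\|A_i\|_1. \tag{12}$$

Divide the inequalities of class $\ell$ by $K_\ell$, append the inequality $0\le0$, and let $h_{\ell,t}$ denote the proxies (6) of this system. Put $\Gamma=36\ln(Z+1)+17$. Let $R_\ell$ be the least power of two that is at least $\max\{1,K_\ell\Gamma L/\delta\}$.

*The trajectory.* Class $\ell$ divides the time interval $[0,1)$ into $R_\ell$ equal half-open rounds. At time $\tau$, let $t_\ell(\tau)$ be its current round, and choose

$$\xi(\tau)\in\arg\min_{\xi\in\mathcal C}\Big(c\cdot\xi+\sum_\ell K_\ell\,h_{\ell,t_\ell(\tau)}(\xi)\Big), \tag{13}$$

breaking ties coordinatewise by a fixed rule. When its round $t$ ends, class $\ell$ takes $\xi_{\ell,t}$ to be the average of $\xi(\tau)$ over that round, and forms its next proxy. Each proxy depends only on the past, so this defines a piecewise constant trajectory. The output is $\bar\xi=\int_0^1\xi(\tau)\,d\tau$. For every $\ell$, it is the mean of the points $\xi_{\ell,t}$.

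*Accuracy.* Optimality in (13) gives, at every time,

$$\Big\langle c+\sum_\ell K_\ell\nabla h_{\ell,t_\ell(\tau)}(\xi(\tau)),\ \xi(\tau)-u\Big\rangle\le0 .$$

Each function $\xi\mapsto\langle\nabla h_{\ell,t}(\xi),\xi-u\rangle$ is a convex quadratic. Integrating in time and applying Jensen's inequality on each round gives

$$c\cdot(\bar\xi-u)+\sum_\ell\frac{K_\ell}{R_\ell}\sum_{t=1}^{R_\ell}\langle\nabla h_{\ell,t}(\xi_{\ell,t}),\xi_{\ell,t}-u\rangle\le0 .$$

By Lemma 3, the term of class $\ell$ is at least

$$\max_{i\in\text{class }\ell}(A_i\bar\xi-b_i)_+-K_\ell\Gamma/R_\ell,$$

where the positive part comes from the appended inequality. Since $K_\ell\Gamma/R_\ell\le\delta/L$, inequality (7) follows.

*Cost.* Problem (13) separates into scalar quadratic problems on $[-1,1]$. For each coordinate, store the two coefficients of its quadratic, its current value, the time of its last update, and its integral up to that time. Its integral up to the present is then available in constant time. Each class records these integrals, at the start of its round, for the coordinates occurring in its rows.

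The proxies of class $\ell$ involve only those coordinates. Ending a round therefore takes $O(Z_\ell)$ operations: compute the averages, form the new proxy, exchange it for the old one, and minimize again in the affected coordinates. The time grids are nested, so the classes due at any time form an initial segment of the list of nonempty classes. Scheduling thus costs $O(1)$ per round.

The total is $O(N+\sum_\ell R_\ell Z_\ell)$. Since $R_\ell\le1+2K_\ell\Gamma L/\delta$, the claimed bound follows from (12). □

**Proof of Theorem 1.** *Stopping.* Suppose that $\operatorname{res}(\mathbf x)>\varepsilon$. Then some admissible $\mathbf v^*$ has $\|\mathbf v^*\|_{\mathbf x}\le1$ and $\nabla f(\mathbf x)\cdot\mathbf v^*\le-\varepsilon f(\mathbf x)$. Each coordinate of $\mathbf v^*$ is 1-Lipschitz, so Lemma 1 gives $u\in\mathcal C$ with $\mathbf v(u)=\mathbf v^*$. This $u$ satisfies the constraints of step 2, and $c\cdot u\le-1$.

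By (7), the computed $\xi$ satisfies $c\cdot\xi+(\mu-1)\le-\frac12$. Since $\mu\ge1$, this implies $c\cdot\xi\le-\mu/2$. The algorithm therefore stops only when $\operatorname{res}(\mathbf x)\le\varepsilon$.

*Descent.* When a step is taken, the direction $\hat{\mathbf v}=\mathbf v(\xi)/(d\mu)$ is admissible and satisfies

$$\|\hat{\mathbf v}\|_{\mathbf x}\le1,\qquad\nabla f(\mathbf x)\cdot\hat{\mathbf v}\le-\frac{\varepsilon f(\mathbf x)}{2d}.$$

Since $\eta\le\frac12$, the matrices $I+\tau G_j(\hat{\mathbf v})$ are invertible for $0\le\tau\le\eta$. The whole segment is thus flip-free. By (2),

$$f(\mathbf x+\eta\hat{\mathbf v})\le\Big(1-\frac{\eta\varepsilon}{2d}+\Lambda\eta^2\Big)f(\mathbf x)=(1-\theta)f(\mathbf x),\qquad\theta=\frac{\varepsilon^2}{16d^2\Lambda}.$$

By (3), $f\ge|\Omega|$. Hence there are at most $\theta^{-1}\ln\bar E_0$ steps, which is part 1.

*Work.* Step 2 has $O(m)$ rows and $O(m\log m)$ variables and nonzeros. By Lemma 2,

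$$\sum_i\operatorname{nnz}(A_i)\|A_i\|_1=O\Big(\log^2m\sum_j\alpha_j(\mathbf x)\Big).$$

Since $\alpha_j\ge1$, Lemmas 1 and 4 give part 2. By (5), the iteration following $i$ steps has expected cost $O(\gamma\bar E_0(1-\theta)^im\log^4m)$, whatever the earlier random choices were. Summing over $i\ge0$ gives part 3.

Each step multiplies an aspect ratio by at most $(1+\eta)/(1-\eta)\le e^{3\eta}$. Since $3\eta/\theta=12d/\varepsilon$, part 4 follows from part 1. □

**Proof of Theorem 2.** *The mesh.* Let $M=40k^3$. Divide the strip $[0,M+k]\times[-1,0]$ into unit squares and cut each along a diagonal. On the top edge of each square, attach an isosceles triangle of height one, called an *ear*. There are $m=3(M+k)$ triangles, all of area $\frac12$, and $\gamma=2$.

Fix all vertices of the strip at their rest positions. Prescribe the height $J$ of each apex and leave its horizontal displacement $s$ free. With $\lambda=1+J^{-2}$, the ear has

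$$T=\begin{pmatrix}1&s\\0&J\end{pmatrix},\qquad E_{\rm ISO}(T)=\tfrac12\lambda(1+J^2+s^2).$$

Give $M$ *soft* ears the height $J=1$, so that $\lambda=2$. Give the other $k$ ears the heights $J_i\in(0,1)$ for which $\lambda_i=40i^2$, $1\le i\le k$.

Every choice of displacements is flip-free. Up to additive constants, $f=\frac14\sum\lambda s^2$ and the Dirichlet energy is $\frac14\sum s^2$, where the sums run over all ears. Thus $Q$ is diagonal with entries $\lambda$, which proves part 1.

*The initial map.* Let $\omega=\sum_{i=1}^k1/\lambda_i<\frac1{20}$, and define $\beta>0$ by $\beta^2\omega=2M$. Start with $s=1$ on the soft ears and $s_i=\beta/\lambda_i$ on the others.

The energy density is $2$ on the strip and $3$ on the soft ears. Over the other ears, the densities sum to at most $\sum_i\lambda_i+\frac12\beta^2\omega\le2M$. The densities of all triangles therefore sum to at most $9M+4k$. Hence $\bar E_0\le3$ and $f(\mathbf x_0)<5M$.

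*The iterates.* In the free coordinates, $\mathbf p(\mathbf s)=-Q\mathbf s$. By induction, the displacements of $\mathbf z_l$ are $P(Q)\mathbf s_0$ for a polynomial $P$ of degree at most $l$ with $P(0)=1$.

Suppose that $l\le k$ and $f(\mathbf z_l)\le f(\mathbf x_0)$. The initial value of $\sum\lambda s^2$ is $2M+\beta^2\omega=2\beta^2\omega$. Hence

$$\sum_{i=1}^k\frac{P(\lambda_i)^2}{\lambda_i}\le2\omega .$$

Write $P(\lambda)=1+\lambda W(\lambda)$, where $\deg W\le k-1$. By Cauchy–Schwarz,

$$\sum_i|W(\lambda_i)|\le\sum_i\frac{1+|P(\lambda_i)|}{\lambda_i}\le(1+\sqrt2)\,\omega .$$

The Lagrange basis polynomials for the nodes $\lambda_1,\dots,\lambda_k$ have, at the point $2$, absolute values

$$\prod_{j\ne i}\frac{\lambda_j-2}{|\lambda_j-\lambda_i|}\le\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,(k!)^2}{(k-i)!\,(k+i)!}\le2 .$$

Interpolating $W$ gives $|P(2)-1|=2|W(2)|\le4(1+\sqrt2)\omega<\frac12$. Every soft ear therefore still has displacement $P(2)>\frac12$.

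Let $\mathbf v$ move each soft apex one unit to the left. It is admissible, $\|\mathbf v\|_{\mathbf z_l}=1$, and $-\nabla f(\mathbf z_l)\cdot\mathbf v=MP(2)>M/2$. Since $f(\mathbf z_l)<5M$, we conclude that $\operatorname{res}(\mathbf z_l)>\frac1{10}$. □
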